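# THE COMPLEXITY OF THE DIVISIBLE MIXING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the divisible mixing set

$$s+\sum_{j\in J_t}C_jy_{jt}\ge b_t\ \text{ for }1\le t\le n;\qquad s\in\mathbb R^1_+,\ y_{jt}\in\mathbb Z_+,$$

where $C_1|C_2|\cdots|C_m$. Conforti, Di Summa and Wolsey asked for the complexity of linear optimization over this set. We show that the problem is weakly NP-hard, and that the convex hull has in general no linear or semidefinite extended formulation of polynomial size. Both statements hold when the capacities are powers of two and every row has at most two integer variables.

We also determine where the hardness begins. Suppose that a fixed number of *common* capacities may appear in any row, and that each row has at most one further, *private*, capacity. The problem is polynomial if the chain of capacities has no subsequence common, private, common, private. It is NP-hard if such subsequences are allowed, or if a row may have two private capacities. The method also gives a polynomial algorithm for the continuous mixing set with flows and arbitrarily many divisible capacities.

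**Key words.** mixed integer programming, mixing, divisible capacities, computational complexity, extended formulations

**AMS subject classifications.** 90C11, 90C57, 90C60

## 1. Introduction.

We classify the complexity of linear optimization over the *divisible mixing set* $X^{DMIX}$:

$$s+\sum_{j\in J_t}C_jy_{jt}\ge b_t\ \text{ for }1\le t\le n\tag{1.1}$$

$$s\in\mathbb R^1_+,\quad y_{jt}\in\mathbb Z_+\ \text{ for } j\in J_t,\ 1\le t\le n.\tag{1.2}$$

The data are rational, the *capacities* $0<C_1<\dots<C_m$ have integer ratios $C_{j+1}/C_j$, and each $J_t$ is a nonempty subset of $\{1,\dots,m\}$. The complexity of this problem is the last question in the paper of Conforti, Di Summa and Wolsey [2] on the mixing set with flows. There every row contains all the capacities. The two versions are equivalent, since a variable can be excluded by a high cost (Observation 2).

Several special cases are well understood. For $m=1$ one obtains the mixing set of Günlük and Pochet [9], and for $m=2$ Conforti and Wolsey [5] give a compact extended formulation. With one integer variable per row and any number of divisible capacities, optimization is polynomial: see Zhao and de Farias [20], Conforti, Di Summa and Wolsey [4], and Conforti and Zambelli [6]. A single row is a divisible knapsack set, see Pochet and Wolsey [17]. Eisenbrand and Rothvoß [7] showed that the mixing set is NP-hard when the capacities are arbitrary. These results leave open whether divisibility alone makes mixing easy.

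The set $X^{DMIX}$ models a two period stochastic lot-sizing problem. A quantity $s$ is produced in advance. In scenario $t$ the rest of the demand $b_t$ is then covered with batches of the sizes available in that scenario. Typically a few standard sizes are always available, while others depend on the scenario. This suggests the following way of classifying instances.

Designate $k$ of the capacities, $B_1<\dots<B_k$, as *common*, and call the others *private*. A private capacity lies in *gap* $i$ if exactly $i$ common capacities are smaller than it. For $k\ge0$, $\ell\ge1$ and $\Gamma\subseteq\{0,\dots,k\}$, an instance has *format* $(k,\ell,\Gamma)$ if each row contains at most $\ell$ private capacities and all private capacities lie in gaps with index in $\Gamma$. Thus $\Gamma=\emptyset$ means that there are only $k$ capacities, and $(0,1,\{0\})$ is the case of one integer variable per row. Our main result covers every format.

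**THEOREM 1.1.** *Fix a format $(k,\ell,\Gamma)$.*

(a) *If $\Gamma=\emptyset$, or if $\ell=1$ and $|\Gamma\setminus\{0\}|\le1$, a rational linear function can be optimized over the sets $X^{DMIX}$ of this format in polynomial time.*

(b) *Otherwise the problem is NP-hard, and the convex hulls of the sets of this format do not admit linear or semidefinite extended formulations of polynomial size. This remains true if the capacities are powers of two and each row has at most two integer variables.*

In particular, with one private capacity per row and no restriction on the gaps, one common capacity is easy and two are hard. The hardness is in the weak sense, since for integer data one can enumerate the values of $s$.

The method behind part (a) also applies to the *continuous mixing set with flows and divisible capacities* $X^{DCFM}$:

$$s+r_t+x_t\ge b_t,\quad x_t\le c_ty_t,\quad y_t\le u_t\ \text{ for }1\le t\le n\tag{1.3}$$

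$$s\in\mathbb R^1_+,\ r,x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+,\tag{1.4}$$

where $c_1|c_2|\cdots|c_n$ and $u_t\in\mathbb Z_+\cup\{+\infty\}$. This set generalizes the mixing set with flows [2], the continuous mixing set [14, 18], the continuous mixing set with flows [3], and the mixing set with divisible capacities. Zambelli [19] recently gave a strongly polynomial algorithm for mixed integer programs whose matrix is totally unimodular with at most two nonzeros per row. That structure is lost when the capacities differ. To our knowledge no polynomial algorithm was known for $X^{DCFM}$ with an unbounded number of capacities, even without flows.

The paper is organized as follows. In §2 we show how to minimize a sum of periodic piecewise linear functions with divisible periods. In §3 we use this to prove Theorem 1.1(a) and to optimize over $X^{DCFM}$. In §4 we prove Theorem 1.1(b), together with two limits on possible improvements of the algorithm. Some open questions are collected in §5.

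**Notation.** We write $N:=\{1,\dots,n\}$, and $x\bmod P$ for the remainder in $[0,P)$. In §2 and §3, intervals are sets of consecutive integers. The *size* of an extended formulation is its number of inequalities or, in the semidefinite case, the order of its matrix.

## 2. Sums of Pseudo-Periodic Functions.

In the next section the optimization problem will be reduced to problems in a single integer variable. Here we solve those problems.

A function $f:\mathbb Z\to\mathbb Q$ is *pseudo-periodic* with period $P$, a positive integer, if $f(s+P)-f(s)$ does not depend on $s$. It is specified by this increment and by a partition of $[0,P)$ into intervals, called *pieces*, with an affine expression for $f$ on each piece. An affine function is pseudo-periodic with period $1$.

Let $f_1,\dots,f_n$ be pseudo-periodic with periods $P_1|P_2|\cdots|P_n$ and with $\nu$ pieces in total. We wish to minimize their sum over a nonempty bounded interval $[L,U)$. Put $P_0:=1$, $F_0:=0$ and $F_j:=f_1+\dots+f_j$. Then $F_j$ is pseudo-periodic with period $P_j$.

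Choosing a piece of $f_n$ leaves the problem of minimizing $F_{n-1}(s)+\lambda s$, where $\lambda$ is the slope of that piece. As the choices continue, the slopes add up to exponentially many values. Nor can the optimal value be tabulated as a function of $\lambda$, as the following example shows.

**OBSERVATION 1.** *Let $\delta_j(s)$ be the binary digit of $s$ of weight $2^j$. For $0\le s<2^n$,*

$$s^2=\sum_{j=0}^{n-1}\delta_j(s)\bigl(4^j+2^{j+1}(s\bmod 2^j)\bigr).\tag{2.1}$$

*The $j$th term has period $2^{j+1}$ and two pieces, whereas $\min\{s^2+\lambda s:0\le s<2^n\}$ has $2^n$ linear pieces as a function of $\lambda$.*

We will store only those values of $\lambda$ at which a single decision changes. This resembles the representation of a planar convex hull by a tree of bridges, due to Overmars and van Leeuwen [15]. Here the tree has exponential size, but periodicity leaves only polynomially many different bridges.

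Let $E$ consist of $L$, $U$ and the left endpoints of all the pieces, and let $e:=|E|\le\nu+2$. For $0\le j\le n$, a *$j$-cell* is an interval $[a,a')$ where $a,a'$ are consecutive elements of $E+P_j\mathbb Z$. We regard $[L,U)$ as the only $(n+1)$-cell. The following properties are immediate:

- The $0$-cells are single points, and $f_j$ is affine on every $j$-cell for $1\le j\le n$.
- Every $(j+1)$-cell is a union of consecutive $j$-cells.
- Up to translation by multiples of $P_j$, there are at most $e$ different $j$-cells.

For a $(j+1)$-cell $I$, let $S(I)$ be the union of the first $e$ and the last $e$ of the $j$-cells contained in $I$. If $I$ contains at most $2e$ such cells, then $S(I):=I$.

**LEMMA 2.1.** *For every $(j+1)$-cell $I$ and every $\lambda\in\mathbb R$, the minimum of $F_j(s)+\lambda s$ over $I$ is attained in $S(I)$.*

*Proof.* The function changes by a constant when $s$ is increased by $P_j$. So it has a minimizer among the first $P_j$ or the last $P_j$ points of $I$. Among the $e+1$ endpoints of $e$ consecutive $j$-cells, two are congruent modulo $P_j$. Hence these cells cover at least $P_j$ points. □

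We call $S(I)$ a *block* of level $j$. A block made of two or more $j$-cells is divided into a *left half* and a *right half*, whose numbers of cells differ by at most one (the left half gets the extra cell). The halves are again blocks of level $j$. For a block $S$ of level $j$, define

$$\Phi_S(\lambda):=\min\{F_j(s)+\lambda s:\ s\in S\}.$$

**LEMMA 2.2.** *Let $S$ be a block with left half $S'$ and right half $S''$. Then $\Phi_{S''}-\Phi_{S'}$ is strictly increasing and has a unique zero $\theta_S$.*

*Proof.* Both functions are continuous and piecewise linear. The slopes of $\Phi_{S'}$ belong to $S'$ and those of $\Phi_{S''}$ belong to $S''$. So every slope of the difference is at least $1$. □

We call $\theta_S$ the *threshold* of $S$.

**THEOREM 2.3.** *A sum of $n$ pseudo-periodic functions with divisible periods and $\nu$ pieces in total can be minimized over a bounded interval of integers in polynomial time. The algorithm performs $\mathcal O(n^3\nu^2\log^2(2\nu))$ arithmetic operations, comparisons and roundings.*

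*Proof.* Suppose first that the thresholds are known. Given a block $S$ of level $j$ and a number $\lambda$, the following *search* finds a point attaining $\Phi_S(\lambda)$.

1. If $S$ has halves $S',S''$, continue with $S'$ if $\lambda\ge\theta_S$, and with $S''$ otherwise.
2. If $S$ is a single $j$-cell $I$ with $j\ge1$, let $\alpha$ be the slope of $f_j$ on $I$. Continue with the block $S(I)$ of level $j-1$ and the number $\lambda+\alpha$.
3. If $S$ is a $0$-cell, return its only point.

Step 1 is correct by Lemma 2.2, and step 2 by Lemma 2.1. The search takes $\mathcal O(n\log(2\nu))$ steps. Started from $S([L,U))$ with $\lambda=0$, it solves our problem.

Translating a block of level $j$ by a multiple of $P_j$ adds the same quantity to $\Phi_{S'}(\lambda)$ and to $\Phi_{S''}(\lambda)$, so it does not change the threshold. It therefore suffices to store the blocks of one $(j+1)$-cell from each translation class. With each $j$-cell occurring in them we store its representative and its offset. This gives $\mathcal O(n\nu^2)$ blocks in total.

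We compute their thresholds by increasing level and, within a level, by increasing number of cells. We use the parametric search of Megiddo [13]. When the turn of a block $S$ of level $j$ comes, searches from its halves $S'$ and $S''$ can already be carried out. Run these two searches with the unknown value $\lambda=\theta_S$. Each execution of step 1 then asks whether $\theta_S\ge\mu$, where $\mu$ is a known threshold minus a known sum of slopes. By Lemma 2.2 this holds if and only if $\Phi_{S''}(\mu)\le\Phi_{S'}(\mu)$. We decide the latter inequality with two ordinary searches and two evaluations of $F_j$.

At the end we have points $s'\in S'$ and $s''\in S''$ attaining $\Phi_{S'}(\theta_S)$ and $\Phi_{S''}(\theta_S)$. These two values are equal, so

$$\theta_S=\frac{F_j(s')-F_j(s'')}{s''-s'}.\tag{2.2}$$

Each threshold thus costs $\mathcal O(n^2\log^2(2\nu))$ operations. By (2.2) the thresholds have polynomial encoding length. Every value of $\lambda$ that is used differs from $0$ or from a threshold by a signed sum of at most $2n$ slopes, so it has polynomial encoding length as well. □

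## 3. The polynomial cases.

The proof of Theorem 1.1(a) has four steps:

(i) We eliminate $y$, which leaves a function $F$ of an integer variable $s$.

(ii) We write $s$ in the mixed radix system given by the common capacities, and partition the digit vectors into polynomially many boxes.

(iii) We show that on a box all digits but two can be fixed at their bounds, and that the remaining two do not interact.

(iv) We optimize these two digits with Theorem 2.3.

### 3.1. The cost of a row.

Consider the problem

$$\min\Bigl\{hs+\sum_{t\in N}\sum_{j\in J_t}q_{jt}y_{jt}:\ (s,y)\in X^{DMIX}\Bigr\}.\tag{3.1}$$

It is unbounded if some coefficient is negative, so we assume $h\ge0$ and $q\ge0$. After scaling, and replacing negative right-hand sides by $0$, we may also assume that the $C_j$ and $b_t$ are nonnegative integers. Define

$$\varphi_t(\rho):=\min\Bigl\{\sum_{j\in J_t}q_{jt}y_j:\ \sum_{j\in J_t}C_jy_j\ge\rho,\ y\in\mathbb Z_+^{J_t}\Bigr\},\qquad F(s):=hs+\sum_{t\in N}\varphi_t(b_t-s).$$

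Problem (3.1) amounts to minimizing $F$ over $s\ge0$. Since $\varphi_t(b_t-s)=\varphi_t(b_t-\lfloor s\rfloor)$, some minimizer is an integer between $0$ and $\max_tb_t$.

**OBSERVATION 2.** *Adding to row $t$ a variable of cost $\varphi_t(b_t)+1$ does not change $\varphi_t(\rho)$ for $\rho\le b_t$. Hence it does not change the optimal value of (3.1), and the new variable is zero in every optimal solution.*

Fix a row and omit its index. If $C$ is one of its capacities, let $q(C)$ be the cost of the corresponding variable. Let $\varphi^{\le C}$ and $\varphi^{<C}$ be defined as $\varphi$, using only the capacities that are at most $C$, respectively smaller than $C$. If there is no such capacity, the value is $0$ for $\rho\le0$ and $+\infty$ otherwise. Put

$$\bar q(C):=\varphi^{\le C}(C)=\min\{q(C),\varphi^{<C}(C)\}.$$

The next lemma is the usual recursion for divisible knapsacks, cf. [17].

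**LEMMA 3.1.** *For every capacity $C$ of the row and every integer $\rho\ge0$,*

$$\varphi^{\le C}(\rho)=\bar q(C)\lfloor\rho/C\rfloor+\min\{q(C),\ \varphi^{<C}(\rho\bmod C)\}.$$

*Proof.* If $\rho<C$, it is optimal to use either a single batch of size $C$ or only smaller batches. If $\rho\ge C$, list the batches of an optimal solution by nonincreasing size. Each partial sum is a multiple of the next size, and so is $C$. Hence some partial sum equals $C$, and $\varphi^{\le C}(\rho)\ge\bar q(C)+\varphi^{\le C}(\rho-C)$. The reverse inequality is clear, and the result follows by induction. □

In particular all these functions, and solutions attaining them, can be computed in polynomial time.

### 3.2. A partition into boxes.

Assume now that the format is as in Theorem 1.1(a). If $k=0$, we add the common capacity $2C_m$. So we may assume that $k\ge1$, and that there is an index $g\in\{1,\dots,k\}$ such that each row has at most one private capacity, lying in gap $0$ or in gap $g$. By Observation 2 we may assume that every row contains all the common capacities.

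Let $B_0:=1$, and let $B_{k+1}$ be the least multiple of $C_m$ that exceeds $C_m$ and all the $b_t$. For $0\le i\le k$ let $R_i:=B_{i+1}/B_i$, and define the $i$th *digit* of an integer $x$ as

$$d_i(x):=\lfloor(x\bmod B_{i+1})/B_i\rfloor.$$

We identify an integer $s\in[0,B_{k+1})$ with its digit vector $(v_0,\dots,v_k)$, so that $s=\sum_iB_iv_i$. A *box* is a product $V_0\times\dots\times V_k$ of intervals $V_i\subseteq[0,R_i)$.

For $1\le i\le k$ and $t\in N$, let $\tau_{it}$ be the least $\rho\in[0,B_i)$ such that $\varphi_t^{<B_i}(\rho)\ge q_t(B_i)$. Let $\tau_{it}:=B_i$ if there is none. As $\varphi_t^{<B_i}$ is nondecreasing, $\tau_{it}$ can be found by binary search.

**LEMMA 3.2.** *For fixed $k$, the digit vectors can be partitioned in polynomial time into at most $(n(2k+1)+1)^{k+1}$ boxes such that, on each box and for each $t\in N$:*

1. *the inequality $s\le b_t$ holds everywhere or nowhere;*
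2. *$d_i(b_t-s)+v_i$ is constant, for $0\le i\le k$;*
3. *the inequality $(b_t-s)\bmod B_i\ge\tau_{it}$ holds everywhere or nowhere, for $1\le i\le k$.*

*Proof.* Consider the borrows in the subtraction $b_t-s$. They are given by $\beta_{0t}=0$ and by $\beta_{i+1,t}=1$ if $v_i>d_i(b_t)-\beta_{it}$, $\beta_{i+1,t}=0$ otherwise. We have

$$d_i(b_t-s)=d_i(b_t)-v_i-\beta_{it}+R_i\beta_{i+1,t},\tag{3.2}$$

and $\beta_{k+1,t}=1$ exactly when $s>b_t$.

We choose $V_0,V_1,\dots,V_k$ in turn. Suppose that $V_0,\dots,V_{i-1}$ have been chosen so that all the $\beta_{it}$ are constant. For each $t$, cut $[0,R_i)$ at the point where $\beta_{i+1,t}$ changes. For each $t$ and each $1\le i'\le k$, cut it also just before and just after the unique value of $v_i$ for which $d_i(b_t-s)=d_i(\tau_{i't})$. This gives at most $n(2k+1)+1$ intervals, and we continue with each of them as $V_i$.

On each resulting box all the borrows are constant. This gives 1 and, by (3.2), also 2. Moreover each difference $d_i(b_t-s)-d_i(\tau_{i't})$ is everywhere positive, everywhere zero or everywhere negative. Numbers are compared lexicographically by their digits, so 3 follows when $\tau_{it}<B_i$. When $\tau_{it}=B_i$ the inequality in 3 holds nowhere. □

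**LEMMA 3.3.** *On each of these boxes $F(s)=F'(v_0)+F''(v_1,\dots,v_k)$, where:*

1. *$F'$ is a sum of $\mathcal O(n)$ pseudo-periodic functions with divisible periods and $\mathcal O(1)$ pieces each;*
2. *$F''$ is a sum of the same kind in the variable $v_g$, when its other arguments are fixed;*
3. *for fixed $v_g$, $F''$ is the restriction of a concave function of its other arguments.*

*These representations can be computed in polynomial time.*

*Proof.* The term $hs$ is linear in the digits, and a row with $s>b_t$ on the box contributes $0$. Consider a row with $s\le b_t$ on the box and omit its index. Write $\rho:=b-s$ and $d_i:=d_i(\rho)$. By Lemma 3.2, $d_i$ equals a constant minus $v_i$. Define

$$\psi_i:=\varphi^{<B_i}(\rho\bmod B_i)\quad(1\le i\le k+1),\qquad\chi_i:=\min\{q(B_i),\psi_i\}\quad(1\le i\le k).$$

The cost of the row is $\psi_{k+1}$. By part 3 of Lemma 3.2, for each $i$,

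$$\text{either }\chi_i=q(B_i)\text{ on the whole box, or }\chi_i=\psi_i<q(B_i)\text{ on the whole box.}\tag{3.3}$$

Let $1\le i\le k$. If the row has no private capacity in gap $i$, Lemma 3.1 gives

$$\psi_{i+1}=\bar q(B_i)\,d_i+\chi_i.\tag{3.4}$$

If it has a private capacity $c$ in gap $g$, put $R:=c/B_g$. Two applications of Lemma 3.1 give

$$\psi_{g+1}=\bar q(c)\lfloor d_g/R\rfloor+\min\{q(c),\ \bar q(B_g)(d_g\bmod R)+\chi_g\}.\tag{3.5}$$

If the row has a private capacity $c$ in gap $0$, then $\psi_1=q(c)\lceil d_0/c\rceil$. If it has none in gap $0$, then $\psi_1\in\{0,+\infty\}$, and $\chi_1$ is constant by (3.3).

Suppose that the row has no private capacity in gap $g$. By (3.3) and (3.4), its cost is an affine function of $v_1,\dots,v_k$, plus possibly the term $q(c)\lceil d_0/c\rceil$. This term is pseudo-periodic in $v_0$, with period $c$ and at most two pieces.

Suppose now that the row has a private capacity in gap $g$. Then it has none in gap $0$, so $\chi_g$ is an affine function of $v_1,\dots,v_{g-1}$ by (3.3) and (3.4). For the same reason, the cost of the row is an affine function of $v_{g+1},\dots,v_k$, plus possibly the expression (3.5). This expression does not involve $v_0$. For fixed $v_g$ it is concave in $v_1,\dots,v_{g-1}$. For fixed $v_1,\dots,v_{g-1}$ it is pseudo-periodic in $v_g$, with period $c/B_g$ and at most three pieces.

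Summing over the rows proves the lemma, as the periods inherit divisibility from the capacities. □

*Proof of Theorem 1.1(a).* Consider one box. By part 3 of Lemma 3.3, $F''$ has a minimizer in which each $v_i$ with $i\notin\{0,g\}$ is an endpoint of $V_i$. For each of these $2^{k-1}$ choices we minimize $F''$ over $v_g\in V_g$ by Theorem 2.3. One further application minimizes $F'$ over $V_0$. Taking the best box gives an optimal $s$, and Lemma 3.1 gives the corresponding $y$. For fixed $k$, Theorem 2.3 is applied $\mathcal O(n^{k+1})$ times. □

### 3.3. A variant with flows.

We now turn to the set (1.3)–(1.4). It models two period stochastic lot-sizing with scenario-dependent divisible batch sizes, unit and fixed production costs, bounds on the numbers of batches, and shortages $r_t$.

**THEOREM 3.4.** *For rational data, a linear function can be optimized over $X^{DCFM}$ in polynomial time.*

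*Proof.* We may assume that the $b_t$ and $c_t$ are nonnegative integers. Let the function to be minimized be $hs+\sum_t(a_tr_t+p_tx_t+q_ty_t)$. Unboundedness is detected on the linear relaxation, so assume that the problem is bounded. Then $h\ge0$ and $a_t\ge0$.

Fix a row and omit its index. If $p<0$, then $x=cy$ at an optimum, and we replace $(p,q)$ by $(0,q+pc)$. If now $q<0$, then $u$ is finite and $y=u$ at an optimum. Replacing $q$ by $0$ then changes the cost of the row by a constant. So we may assume that $a,p,q\ge0$.

Let $\omega(\delta):=\min\{a\delta,\ q+p\delta\}$ for $0\le\delta\le c$. With $\rho:=b-s$, the minimum cost of the row is

$$\begin{cases}0&\text{if }\rho\le0,\\ \lfloor\rho/c\rfloor\,\omega(c)+\omega(\rho\bmod c)&\text{if }0\le\rho\le uc,\\ u\,\omega(c)+a(\rho-uc)&\text{if }\rho\ge uc.\end{cases}$$

Indeed, if $q+pc\ge ac$, batches are of no use and $\omega(\delta)=a\delta$. Otherwise it is optimal to use as many full batches as possible, and to cover the remainder in the cheapest available way.

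This cost is concave in $s$ between consecutive integers, so some optimal $s$ is an integer in $[0,\max_tb_t]$. The points $b_t$ and $b_t-u_tc_t$ cut this range into at most $2n+1$ intervals. On each of them the cost of row $t$ is either affine, or pseudo-periodic with period $c_t$ and at most three pieces. We apply Theorem 2.3 to each interval. □

## 4. The hard cases.

We first show that a row with two variables counts the elements of a periodic set. We then combine such counts into quadratic functions of the digits of $s$.

### 4.1. Combs.

Fix integers $D\ge2$ and $p\ge1$, and take the capacities $1,D,\dots,D^p$. Given two of them $C\le C'$, a *comb* of type $(C,C')$ is a set

$$A=\{a-iC:\ 0\le i<\mu\}+C'\mathbb Z,\qquad a\in\mathbb Z,\quad\mu\in\{1,\dots,C'/C\}.$$

For real $s\ge0$, let $\kappa_A(s)$ be the number of elements of $A$ in $(0,s]$.

Let $b$ be an integer with $b\equiv a\pmod{C'}$ and $D^p\le b<2D^p$. The *row of* $A$ and its *cost* are

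$$s+Cy+C'y'\ge b,\qquad\lambda:=y+\mu y'.$$

If $C=C'$, then $A$ is a residue class and we omit $y'$.

**LEMMA 4.1.** *Every solution of the row with $s\ge0$ and $y,y'\in\mathbb Z_+$ satisfies $\lambda\ge\kappa_A(b)-\kappa_A(s)$. For every $0\le s\le b$, some solution satisfies this inequality at equality.*

*Proof.* For $s>b$ the right-hand side is at most $0$. Let $s\le b$, $z:=\lceil(b-s)/C\rceil$ and $R:=C'/C$. The row is equivalent to $y+Ry'\ge z$. Since $\mu\le R$, the minimum of $\lambda$ is

$$\mu\lfloor z/R\rfloor+\min\{\mu,\ z\bmod R\}.$$

This is the number of $i\in\{0,\dots,z-1\}$ with $i\bmod R<\mu$. The points $b-iC$ with $0\le i<z$ are exactly the elements of $b+C\mathbb Z$ in $(s,b]$. Such a point lies in $A$ if and only if $i\bmod R<\mu$. So the minimum equals $\kappa_A(b)-\kappa_A(s)$. □

A row thus contributes $-\kappa_A(s)$ to the objective. The opposite sign will be obtained by counting the complement of $A$.

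We say that $G:\mathbb Z_+\to\mathbb R^d$ is *generated* by the combs $A_1,\dots,A_H$ if it is periodic with period $D^p$ and

$$G(s)=\gamma_0+\sum_{i=1}^H\gamma_i\,\kappa_{A_i}(s)\quad\text{for some }\gamma_0,\dots,\gamma_H\in\mathbb R^d.$$

**LEMMA 4.2.** *Given combs $A_1,\dots,A_H$, one can construct, in time polynomial in $H$, $p$ and $D$, a divisible mixing set $X$ with at most $H(2+p(D-1))$ rows. Each row has either one integer variable, or two whose capacities form the type of some $A_i$. For every $G$ generated by $A_1,\dots,A_H$:*

1. *$\operatorname{conv}\{G(s):s\in\mathbb Z_+\}$ is an affine image of a face of $\operatorname{conv}(X)$;*
2. *if $d=1$, one can write down from $\gamma_0,\dots,\gamma_H$ an affine function whose minimum over $X$ equals $\min_sG(s)$.*

*Proof.* Let $A$ be a comb of type $(D^e,C')$ and let $a\in A$. Then $\mathbb Z$ is the disjoint union of

- the comb $A$;
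- the set $(a+D^e\mathbb Z)\setminus A$, which is empty or a comb of the same type;
- the residue classes $a+wD^{j-1}+D^j\mathbb Z$, for $1\le j\le e$ and $1\le w<D$.

Form this partition for each $A_i$. Let $X$ be defined by the rows of all the members of all $H$ partitions, each row having its own integer variables. Denote by $A_t$, $b_t$, $\lambda_t$ the comb, right-hand side and cost of row $t$, where the first $H$ rows are those of the given combs.

By Lemma 4.1, $\varepsilon_t:=\lambda_t-\kappa_{A_t}(b_t)+\kappa_{A_t}(s)$ is nonnegative on $X$. The functions $\kappa_{A_t}(s)$ of one partition add up to $\lfloor s\rfloor$. Hence the affine function

$$\Delta:=Hs+\sum_t\bigl(\lambda_t-\kappa_{A_t}(b_t)\bigr)$$

satisfies, on $X$,

$$\Delta=H(s-\lfloor s\rfloor)+\sum_t\varepsilon_t\ \ge\ 0.\tag{4.1}$$

So $\Delta=0$ defines a face of $\operatorname{conv}(X)$. This face is the convex hull of the points of $X$ at which $s$ is an integer and all the $\varepsilon_t$ vanish. By Lemma 4.1, every integer $0\le s<D^p$ occurs at such a point.

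Now consider the affine map $\hat G:=\gamma_0+\sum_{i\le H}\gamma_i(\kappa_{A_i}(b_i)-\lambda_i)$. On $X$ we have

$$\hat G=G(\lfloor s\rfloor)-\sum_{i\le H}\gamma_i\varepsilon_i.\tag{4.2}$$

Since $G$ has period $D^p$, $\hat G$ maps the face onto $\operatorname{conv}\{G(s):s\in\mathbb Z_+\}$. This proves 1.

If $d=1$, take any $M\ge\max_{1\le i\le H}|\gamma_i|$. By (4.1) and (4.2), $\hat G+M\Delta\ge G(\lfloor s\rfloor)$ on $X$, with equality when $\Delta=0$. This proves 2. □

### 4.2. Encoding a knapsack equation.

Take $D=2$ and let $\delta_j=\delta_j(s)$ be the binary digits of $s$. Fix an integer $a$ with $0<a<p$, and split the first $p$ digits into two numbers:

$$v:=\sum_{0\le j<a}2^j\delta_j,\qquad u:=\sum_{a\le j<p}2^{j-a}\delta_j.$$

For $0\le i\le j<p$ consider the following comb of type $(2^i,2^{j+1})$:

$$A_{ij}:=\{2^j+l\,2^i:\ 1\le l\le2^{j-i}\}+2^{j+1}\mathbb Z.$$

Let $\mathcal A$ consist of the combs $A_{ij}$ with $i\in\{0,a\}$ and the residue classes $2^j\mathbb Z$, $0\le j\le p$.

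**CLAIM 4.3.** *The functions $\delta_0,\dots,\delta_{p-1}$, $v^2$, $u^2$ and $uv$ are generated by $\mathcal A$.*

*Proof.* All of them have period $2^p$. We have $\kappa_{2^j\mathbb Z}(s)=\lfloor s/2^j\rfloor$ and $\delta_j=\lfloor s/2^j\rfloor-2\lfloor s/2^{j+1}\rfloor$, so the digits are generated by $\mathcal A$.

Counting separately the complete periods of $A_{ij}$ and the last, incomplete one gives

$$\kappa_{A_{ij}}(s)=2^{j-i}\lfloor s/2^{j+1}\rfloor+\pi_{ij},\qquad\text{where }\ \pi_{ij}:=\delta_j\sum_{i\le l<j}2^{l-i}\delta_l.$$

So $\pi_{0j}$ and $\pi_{aj}$ are generated by $\mathcal A$. As in (2.1),

$$v^2=\sum_{0\le j<a}\bigl(4^j\delta_j+2^{j+1}\pi_{0j}\bigr),\qquad u^2=\sum_{a\le j<p}\bigl(4^{j-a}\delta_j+2^{j-a+1}\pi_{aj}\bigr).$$

Finally $\pi_{0j}-2^a\pi_{aj}=\delta_jv$ for $j\ge a$, and therefore

$$uv=\sum_{a\le j<p}2^{j-a}\bigl(\pi_{0j}-2^a\pi_{aj}\bigr).\qquad\square$$

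The claim lets us force $v$ to be any prescribed multiple of $u$. Squares of numbers with 0-1 digits also underlie the hardness proof of Pardalos and Vavasis [16] for quadratic programming. The next step is Kronecker's substitution, which reads an inner product off the product of two integers.

Let $w_0,\dots,w_{d-1},T$ be nonnegative integers and let

$$K:=\Bigl\{z\in\{0,1\}^d:\ \sum_{i=0}^{d-1}w_iz_i=T\Bigr\}.$$

Choose an integer $L\ge1$ with $2^L>\max\{T,\sum_iw_i\}$, and set

$$a:=L(2d-1),\qquad p:=a+Ld,\qquad W:=\sum_{i=0}^{d-1}w_i\,2^{L(d-1-i)}.$$

Define $z_i(s):=\delta_{a+Li}(s)$ for $0\le i<d$, and

$$G(s):=(v-Wu)^2+\sum_{\substack{a\le j<p\\ L\,\nmid\,j-a}}\delta_j(s)+\sum_{j=0}^{L-1}\bigl|\delta_{L(d-1)+j}(s)-\delta_j(T)\bigr|.\tag{4.3}$$

Each absolute value is either a digit of $s$ or one minus a digit of $s$. So, by Claim 4.3, $G$ is generated by $\mathcal A$, with coefficients computable in polynomial time. Clearly $G\ge0$.

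**CLAIM 4.4.** $\{z(s):\ s\in\mathbb Z_+,\ G(s)=0\}=K$.

*Proof.* The first sum in (4.3) vanishes exactly when $u=\sum_iz_i2^{Li}$, where $z=z(s)$. For such $u$,

$$Wu=\sum_{l=0}^{2d-2}\sigma_l\,2^{Ll},\qquad\text{where }\ \sigma_l:=\sum_{i-i'=l-(d-1)}z_iw_{i'}.$$

Each $\sigma_l$ lies in $[0,2^L)$. Hence $Wu<2^a$, and the $\sigma_l$ are the digits of $Wu$ in base $2^L$. Moreover $\sigma_{d-1}=\sum_iw_iz_i$. The second sum in (4.3) vanishes exactly when the digit of $v$ in base $2^L$ of weight $2^{L(d-1)}$ equals $T$. So $G(s)=0$ implies $z(s)\in K$.

Conversely, given $z\in K$, take $u=\sum_iz_i2^{Li}$ and $s=2^au+Wu$. Then $v=Wu$, $z(s)=z$ and $G(s)=0$. □

**THEOREM 4.5.** *Given $w$ and $T$, one can construct in polynomial time a divisible mixing set $X$ with capacities $1,2,\dots,2^p$ and $\mathcal O(p^2)$ rows such that:*

1. *each row has at most two integer variables, and if it has two, the smaller capacity is $1$ or $2^a$;*
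2. *$\operatorname{conv}(K)$ is an affine image of a face of $\operatorname{conv}(X)$;*
3. *one linear optimization over $X$ decides whether $K=\emptyset$.*

*In particular, linear optimization over $X^{DMIX}$ is NP-hard.*

*Proof.* Apply Lemma 4.2 to the $\mathcal O(p)$ combs in $\mathcal A$. Part 1 follows from their types.

The polytope $\operatorname{conv}\{(G(s),z(s)):s\in\mathbb Z_+\}$ is an affine image of a face of $\operatorname{conv}(X)$. Its points with first coordinate $0$ form a face, which projects onto $\operatorname{conv}(K)$ by Claim 4.4. The preimage of a face is a face, so 2 holds.

By Claim 4.4, $K\ne\emptyset$ if and only if $\min_sG(s)=0$. This gives 3. Deciding whether $K\neq\emptyset$ is the NP-complete subset sum problem. □

By Observation 2 the problem remains NP-hard when every row contains all the capacities, which is the form in which the question was posed in [2].

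We now turn to extended formulations. Let $\mathrm{COR}(e):=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^e\}$ be the correlation polytope. Its linear extended formulations have size $2^{\Omega(e)}$ (Fiorini et al. [8]; see also [11]). Its semidefinite extended formulations have size $2^{\Omega(e^{2/13})}$ (Lee, Raghavendra and Steurer [12]).

**COROLLARY 4.6.** *For infinitely many $p$ there is a set $X$ as in Theorem 4.5, with integer data smaller than $2^{p+1}$, such that every linear extended formulation of $\operatorname{conv}(X)$ has size $2^{\Omega(p^{1/4})}$ and every semidefinite one has size $2^{\Omega(p^{1/26})}$.*

*Proof.* Consider the following equations in $e^2$ binary variables:

$$\xi_i+\xi_j+2\zeta_{ij}+\zeta'_{ij}=3\quad\text{for }1\le i<j\le e.$$

Each $\xi\in\{0,1\}^e$ extends to exactly one solution, and in this solution $\xi_i\xi_j=1-\zeta_{ij}$. At a binary point, the two sides of an equation differ by at most $3$. Hence adding the equations with multipliers $1,4,4^2,\dots$ gives a single equation with the same set $K$ of binary solutions.

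Here $d=e^2$ and $L=\mathcal O(e^2)$, so $p=\mathcal O(e^4)$. By Theorem 4.5, $\mathrm{COR}(e)$ is an affine image of a face of $\operatorname{conv}(X)$. Passing to a face or to an affine image does not increase the size of an extended formulation. □

*Proof of Theorem 1.1(b).* It suffices to show that the sets $X$ of Theorem 4.5 can be given the required format. We may take $L\ge k$, so that $a\ge k$. We may also add unused powers of two to the list of capacities, below $1$ or above $2^p$, and then rescale.

Suppose that $\ell\ge2$ and $i\in\Gamma$. Take as common capacities $i$ unused ones below $1$ and $k-i$ unused ones above $2^p$. All private capacities then lie in gap $i$, and each row has at most two.

Otherwise $\ell=1$ and $\Gamma$ contains two indices $1\le i<i'$. Take as common capacities $1$, $2^a$, the $i'-i-1$ powers of two immediately below $2^a$, as well as $i-1$ unused capacities below $1$ and $k-i'$ unused capacities above $2^p$. Then $B_i=1$ and $B_{i'}=2^a$, and all private capacities lie in gaps $i$ and $i'$. By part 1 of Theorem 4.5, each row has at most one private capacity. □

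### 4.3. Two limits on the algorithm.

The exponent in the running time of §3.2 grows linearly with $k$. This cannot be avoided under the exponential time hypothesis (ETH), even without private capacities. We use the result of Chen et al. [1] that, under ETH, no algorithm decides whether a graph on $D$ vertices has a clique of size $p$ in time $f(p)D^{o(p)}$, for any computable function $f$.

**PROPOSITION 4.7.** *Under ETH, no algorithm solves (3.1) in time $f(m)\Lambda^{o(m)}$, where $\Lambda$ is the encoding length and $f$ is computable.*

*Proof.* Take a graph on the vertex set $\{0,\dots,D-1\}$ and an integer $2\le p\le D$. Let $\delta_i(s)$ now denote the digits of $s$ in base $D$. For $0\le i<j<p$ and vertices $x,x'$, let $\eta$ be the indicator function of the set $\{s:\delta_i(s)=x,\ \delta_j(s)=x'\}$. This set is the disjoint union of the intervals $[\alpha,\alpha+D^i)$, where $\alpha$ ranges over the comb

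$$A=\{xD^i+x'D^j+lD^{i+1}:\ 0\le l<D^{j-i-1}\}+D^{j+1}\mathbb Z.$$

Hence $\eta(s)=\eta(0)+\kappa_A(s)-\kappa_{A+D^i}(s)$.

Let $G$ be the sum of these indicators over all $i<j$ and all pairs $x,x'$ that are equal or nonadjacent. Then $G$ is generated by at most $p^2D^2$ combs, and $\min_sG(s)=0$ if and only if the graph has a clique of size $p$. Lemma 4.2 yields an instance of (3.1) with $m=p+1$ and encoding length polynomial in $D$. □

Many algorithms for mixing and lot-sizing sets are shortest path computations in an acyclic network that depends only on the set. The algorithm of §2 cannot be replaced by one of this kind. We use the bound of Gusfield [10]: if the arc lengths of an acyclic network with $V$ nodes are affine in a parameter, then the shortest path length between two given nodes has $V^{\mathcal O(\log V)}$ breakpoints.

**PROPOSITION 4.8.** *For every $p$ there is a set $X$ of format $(1,1,\{1\})$, with capacities $1,2,\dots,2^p$ and $\mathcal O(p^2)$ rows, that has the following property. Suppose that an acyclic network has arc lengths affine in $(h,q)$, and that its shortest path length equals the optimal value of (3.1) for all $h,q\ge0$. Then the network has $2^{\Omega(\sqrt p)}$ nodes.*

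*Proof.* Apply Lemma 4.2 to the combs $A_{0j}$ and $2^j\mathbb Z$, and take $1$ as the common capacity. Let $v:=s\bmod2^p$. As in Claim 4.3, these combs generate $v^2+\theta v$ for every real $\theta$.

For $-2^{p+1}\le\theta\le0$, a single value of $M$ can be used in the proof of Lemma 4.2. The resulting objective is affine in $\theta$, and its coefficients are nonnegative because it is bounded below on $X$. Its minimum is $\min_v(v^2+\theta v)$, which has $2^p-1$ breakpoints in this range of $\theta$. Dropping the constant term of the objective does not affect the breakpoints. Hence $V^{\mathcal O(\log V)}\ge2^p-1$. □

## 5. Concluding Remarks.

The two parts of Theorem 1.1 have a common explanation. In (3.5), the digit $v_g$ decides whether the costs of the lower digits $v_1,\dots,v_{g-1}$ are incurred. If these digits enter affinely, they can be fixed at their bounds. Private capacities in a second positive gap give a lower digit a quadratic cost of its own, and the two digits can then be tied together by a term $(v-Wu)^2$.

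The main question left open is polyhedral. By the equivalence of optimization and separation, one can separate in polynomial time over $\operatorname{conv}(X^{DCFM})$ and over the convex hulls in Theorem 1.1(a). We do not know whether all these polyhedra have compact extended formulations. The simplest open case is

$$\{(s,r,y)\in\mathbb R^1_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ s+r_t+c_ty_t\ge b_t,\ 1\le t\le n\},\qquad c_1|c_2|\cdots|c_n.$$

Proposition 4.8 suggests that such a formulation would have to differ from the usual shortest path constructions.

Formats are also not the only way to restrict the sets $J_t$. A finer problem is to classify the complexity by the ordered graph in which two capacities are adjacent when they occur in the same row.
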